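# Conformal Rigidity: With Two Features, Set Size Regret Controls Loss Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with small Brier regret has conformal prediction sets of nearly optimal size. We ask whether a classifier can have nearly optimal sets for any other reason. For generic smooth problems with $K\ge3$ classes, $d\ge2$ features, and overlapping ranges of class probabilities, we show that it cannot. For every predictor, the excess expected size of split conformal prediction is comparable to the Brier regret that remains after tuning one scalar. The two agree up to constants when $d\ge3$, and up to an arbitrarily small loss in the exponent when $d=2$. The number of classes is unrestricted, so the true probabilities may occupy only a surface in a high-dimensional simplex. As a consequence, for $d\ge3$, Brier loss minimization over *any* model class, with this scalar added, attains the best set size regret in the class up to a factor that does not depend on the class. We also prove a qualitative converse that needs no smoothness and covers linear softmax models. The converse fails with two classes, and it fails on an open set of problems with one feature.

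## 1 Introduction

Conformal prediction converts a classifier $q$ into a set of labels by thresholding its predicted probabilities. Every classifier yields valid coverage, so classifiers are compared by the sizes of their sets. One can train for size directly (Stutz et al., 2022), or minimize an ordinary loss. Anonymous (2027) justify the second strategy by proving that the *set size regret* at miscoverage $\alpha$ satisfies
$$\mathsf{SSR}_\alpha(q)\le K^{3/2}\alpha^{-1}\sqrt{\mathsf{Reg}_{\mathsf{Brier}}(q)}.$$
They also exhibit misspecified classes in which the loss minimizer has sets $K$ times larger than another member of the class.

This appears to leave much room for direct training. Set size depends only on the order of the scores, and every increasing transformation of the true probabilities $p^\star$ is an optimal score (Vovk et al., 2016). A model class might contain one of these transformations while containing nothing close to $p^\star$. However, as Anonymous (2027) observe in a footnote, the scores of a classifier must also sum to one. This leads to our question.

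*Can a probabilistic classifier have nearly optimal conformal sets without nearly minimizing the loss?*

**Set size regret controls loss regret.** There is one obvious way. If $u$ is the uniform distribution, then replacing $q$ by $u+\lambda(q-u)$, as label smoothing does, changes no prediction set. We show that this is generically the only way. Let $\mathsf{Reg}^\circ(q)$ be the Brier regret after the best such rescaling. Let $\mathsf{SSR}_\omega(q)$ be the excess expected size of split conformal prediction, at any fixed level and calibration sample size. For generic smooth problems with overlapping probability ranges, $K\ge3$ and $d\ge3$, Theorems 1 and 2 give
$$C^{-1}\,\mathsf{Reg}^\circ(q)\le\mathsf{SSR}_\omega(q)\le C\,\mathsf{Reg}^\circ(q)\qquad\text{for every measurable }q.\tag{1}$$
For $d=2$, each quantity is bounded by a constant times any power less than one of the other.

**Consequences under misspecification.** The constant in (1) does not depend on $q$. Hence the two objectives are comparable on all model classes at once, and direct training improves on the set size regret of Brier minimization by at most a constant factor (Corollary 1).

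**Relation to prior work.** Known transfers from ranking quality to probability estimation fit an entire monotone link and lose a square root (Menon et al., 2012; Narasimhan & Agarwal, 2013). In (1) the link is a single scalar and the transfer is linear. It is classical that a monotone map sending *every* probability vector to a probability vector is affine when $K\ge3$ (Aczél & Wagner, 1980; McConway, 1981). That argument reduces to Cauchy's equation by moving two coordinates while holding the others fixed. When $d<K-1$, the law of $p^\star(X)$ is singular and such moves are generally unavailable. To our knowledge, no converse to the set size bound was previously published. Appendix A gives further discussion.

**Scope.** Our constants depend on the distribution and on the calibration scheme, and we do not compute them. The randomness of the calibrated threshold matters. At a single population level, scores can move freely on either side of the threshold, so no converse holds, and our constants deteriorate as the calibration sample grows.

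## 2 Preliminaries

**Notation.** Let $\Delta$ be the probability simplex on $[K]$, let $u$ be its center, and let $\Pi$ be Euclidean projection onto $\Delta$. We fix a distribution $D$ on $\mathcal X\times[K]$ and put $p^\star_y(x):=\mathbb P[Y=y\mid X=x]$. A predictor is a measurable map $q:\mathcal X\to\Delta$. Its Brier regret is $\mathsf{Reg}_{\mathsf{Brier}}(q):=\mathbb E\|q(X)-p^\star(X)\|_2^2$.

**Set size regret.** For $\alpha\in(0,1)$, let $\tau_{q,\alpha}:=\inf\{\tau:\mathbb P[q_Y(X)\le\tau]\ge\alpha\}$. The population set includes label $y$ with probability $h_{q,\alpha}(x,y)$. This probability is $1$ if $q_y(x)>\tau_{q,\alpha}$ and $0$ if $q_y(x)<\tau_{q,\alpha}$. Ties share one value, chosen to make the coverage exactly $1-\alpha$. Following Anonymous (2027),
$$\mathsf{SSR}_\alpha(q):=\mathbb E\sum_y\big(h_{q,\alpha}(X,y)-h_{p^\star,\alpha}(X,y)\big)\ge0 .$$
A *weight* is a bounded, continuous, positive function $\omega$ on $(0,1)$, and we define
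$$\mathsf{SSR}_\omega(q):=\int_0^1\omega(\alpha)\,\mathsf{SSR}_\alpha(q)\,d\alpha .$$

The main example is split conformal prediction with $n$ i.i.d. calibration points, nominal miscoverage $\alpha_0\ge1/(n+1)$, and ties broken by independent uniform variables. Its realized miscoverage is the $j$th smallest of $n$ uniform variables, where $j=\lfloor(n+1)\alpha_0\rfloor$. So the excess expected size of $q$ over $p^\star$ is exactly $\mathsf{SSR}_\omega(q)$, with $\omega$ the $\mathrm{Beta}(j,n+1-j)$ density.

**Rescaling.** For $\lambda>0$, define
$$q^{[\lambda]}:=\Pi\big(u+\lambda(q-u)\big),\qquad \mathsf{Reg}^\circ(q):=\inf_{\lambda>0}\mathsf{Reg}_{\mathsf{Brier}}\big(q^{[\lambda]}\big).$$

## 3 Set size regret bounds loss regret

We first state the comparison under explicit conditions, and then show that the conditions hold generically.

**Definition 1 (Smooth problem).** We call $D$ *smooth* if $\mathcal X$ is the closed unit ball of $\mathbb R^d$, the density of $X$ lies between two positive constants, and $p^\star$ is positive and $C^\infty$ on a neighborhood of $\mathcal X$. Let $m_-$ and $m_+$ be the minimum and maximum of $p^\star_y(x)$ over all $x$ and $y$. An interior point $x$ is *transversal* if the gradients $\nabla p_1^\star(x),\dots,\nabla p_K^\star(x)$ are pairwise linearly independent.

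Only pairwise independence is required, which is possible in the plane for every $K\ge3$.

**Definition 2 (Regularity).** A smooth $D$ is *regular* if the following hold.

- **(R1)** Every $t\in(m_-,m_+)$ is a coordinate of $p^\star(x)$ for some transversal $x$.
- **(R2)** No vector $p^\star(x)$ has two coordinates in $\{m_-,m_+\}$.
- **(R3)** If $g_1,\dots,g_K$ are smooth and $\sum_y g_y(p_y^\star(x))$ is constant on an open ball of transversal points, then $g_y'(p^\star_y(x))$ depends on neither $y$ nor $x$ in that ball.

**Theorem 1 (Equivalence of set size and loss).** *Let $D$ be regular and let $\omega$ be a weight. Suppose that each scalar $p^\star_y(X)$ has a density in $L^s$, where $1<s\le\infty$. There is $C=C(D,\omega,s)$ such that every predictor $q$ satisfies*
$$\mathsf{Reg}^\circ(q)\le C\,\mathsf{SSR}_\omega(q)^{1-1/s},\qquad \mathsf{SSR}_\omega(q)\le C\,\mathsf{Reg}^\circ(q)^{1-1/s}.$$
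*In particular, (1) holds when $s=\infty$.*

We say that $p^\star$ has *overlapping ranges* if the open intervals $(\min_x p^\star_y(x),\max_x p^\star_y(x))$ cover $(m_-,m_+)$. For example, this holds if every class is sometimes more likely and sometimes less likely than $1/K$.

**Theorem 2 (Regularity is generic).** *Let $K\ge3$, $d\ge2$ and $L\ge2K-2$. Fix a feature density as in Definition 1 and any smooth $z:\mathbb R^d\to\mathbb R^K$. For Lebesgue-almost every polynomial map $\theta:\mathbb R^d\to\mathbb R^K$ of degree at most $L$, the problem with $p^\star=\operatorname{softmax}(z+\theta)$ is regular whenever it has overlapping ranges. Moreover, the density condition of Theorem 1 holds with $s=\infty$ if $d\ge3$, and with every $s<\infty$ if $d=2$.*

Linear softmax models are not generic in this sense. The next result covers them, although without a rate. It asks only that two labels compete, in all proportions, while the other labels are unlikely.

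**Theorem 3 (Two competing labels).** *Let $\mathcal X$ be arbitrary and let all $p^\star_y(X)$ be positive almost surely. Suppose that, for some $\eta_0>0$, the pair $(p_1^\star(X),p_2^\star(X))$ has positive probability of lying in each nonempty open subset of*
$$\{(a,b):a,b>0,\ 1-\eta_0<a+b<1\}.$$
*Then, for every weight $\omega$, $\mathsf{SSR}_\omega(q_n)\to0$ implies $\mathsf{Reg}^\circ(q_n)\to0$. Moreover, $\mathsf{SSR}_\omega(q)=0$ if and only if $p^\star=u+\lambda(q-u)$ almost surely for some $\lambda>0$.*

For example, let $p^\star(x)=\operatorname{softmax}(Wx+b)$ with $X$ of full support in $\mathbb R^d$. Suppose that the $K\ge3$ rows of $W$ are distinct and that no three are collinear. An edge of their convex hull contains exactly two rows, say the first two. The ratio $p^\star_1/p_2^\star$ takes every positive value. Moving $x$ along a direction that exposes the edge fixes this ratio, while $p_1^\star+p_2^\star$ sweeps $(0,1)$. So Theorem 3 applies. This includes, almost surely, the synthetic tasks of Anonymous (2027) with five or ten active features.

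The proofs of Theorems 1–3 are in Appendix B. Appendix C shows that none of the hypotheses $K\ge3$, $d\ge2$, and overlapping ranges can be dropped.

## 4 Loss minimization is competitive in every model class

Anonymous (2027, Section 4) handle misspecification by requiring optimality against post-processings built from the prediction sets of every benchmark and of the learned predictor. Their guarantee is additive and holds for all distributions. On regular problems, one scalar suffices for a multiplicative guarantee.

**Corollary 1.** *Assume the hypotheses of Theorem 1 with $s=\infty$. There is $C=C(D,\omega)$ with the following property. If $\mathcal F$ is any nonempty class of predictors, and the Brier risk of $q$ exceeds the infimum over $\{f^{[\lambda]}:f\in\mathcal F,\ \lambda>0\}$ by at most $\varepsilon\ge0$, then*
$$\mathsf{SSR}_\omega(q)\le C\Big(\inf_{f\in\mathcal F}\mathsf{SSR}_\omega(f)+\varepsilon\Big).$$

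*Proof.* We have $\mathsf{Reg}^\circ(q)\le\mathsf{Reg}_{\mathsf{Brier}}(q)\le\inf_f\mathsf{Reg}^\circ(f)+\varepsilon$. Apply (1) to $q$ and to each $f$. ∎

The training problem does not involve $\omega$, so the same predictor is competitive at every nominal level. Along any sequence of model classes, direct size optimization therefore has no better approximation rate than Brier minimization. This is consistent with the counterexample of Anonymous (2027, Theorem 4), whose feature distribution has finite support.

## References

J. Aczél and C. Wagner. A characterization of weighted arithmetic means. *SIAM J. Algebraic Discrete Methods*, 1980.

Anonymous. Conformal elicitation: Loss minimization controls set size regret. Submitted to ICLR, 2027.

W. Blaschke and G. Bol. *Geometrie der Gewebe*. Springer, 1938.

L. Breiman and J. Friedman. Estimating optimal transformations for multiple regression and correlation. *JASA*, 1985.

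M. Christ. On trilinear oscillatory integral inequalities and related topics. Preprint, 2020.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

S. Clémençon and S. Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. *ICML*, 2011.

K. McConway. Marginalization and linear opinion pools. *JASA*, 1981.

A. Menon, X. Jiang, S. Vembu, C. Elkan, and L. Ohno-Machado. Predicting accurate probabilities with a ranking loss. *ICML*, 2012.

H. Narasimhan and S. Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. *NeurIPS*, 2013.

J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

D. Stutz, K. Dvijotham, A. T. Cemgil, and A. Doucet. Learning optimal conformal classifiers. *ICLR*, 2022.

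V. Vovk, I. Nouretdinov, V. Fedorova, I. Petej, and A. Gammerman. Criteria of efficiency for conformal prediction. arXiv:1603.04416, 2016.

K. Zhang and S. Bates. Conformal prediction sets quantify information gain: A theoretical perspective. arXiv:2610.08785, 2026.

## A Related work

**Optimal prediction sets.** Sadinle et al. (2019) and Vovk et al. (2016) show that thresholding $p^\star$ minimizes expected size. The latter also study size averaged over levels, and identify its minimizers among unconstrained scores as the refinements of the order of $p^\star$. Zhang & Bates (2026) relate the Lagrangian of the size problem to Shannon information. We study near-minimizers among scores that lie in the simplex.

**Ranking.** Lemma 1(b) is the set size form of the excess ranking risk formula of Clémençon et al. (2008). Appendix B.2 is the usual margin argument for plug-in ranking (Clémençon & Robbiano, 2011). Our contribution is the opposite direction.

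**Additive relations.** An identity $\sum_y g_y(p_y^\star)=\text{const}$ is an *abelian relation* of the web of level sets of the $p_y^\star$. It is classical that generic webs have no such relations (Blaschke & Bol, 1938; Pereira & Pirio, 2015). Our webs always have one, and (R3) says that they have no other. The compactness argument in Lemma 3 follows Breiman & Friedman (1985). Christ (2020) studies approximate relations through sublevel set inequalities.

The main difficulty here is that set size regret controls errors in the *argument* of an unknown monotone map, whose scale and steepness are unrestricted. Lemma 4 converts these into errors in its *value*, with no loss in the exponent.

## B Deferred proofs from Section 3

Write $P_y=p^\star_y(x)$ and $Q_y=q_y(x)-1/K$, so that $\sum_yQ_y=0$. Put $\delta:=\mathsf{SSR}_\omega(q)^{1/2}$. Constants implicit in $\lesssim$, and the meaning of "small $\delta$", never depend on $q$. We write $\mathcal M$ for the centered Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$. Functions on intervals are extended by zero before $\mathcal M$ is applied. Sections B.2–B.6 assume the hypotheses of Theorem 1.

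### B.1 Two identities

**Lemma 1.** *The following hold for every $D$ and $q$.*

*(a) If $t=\tau_{p^\star,\alpha}$ and $h_y=h_{q,\alpha}(X,y)$, then*
$$t\cdot\mathsf{SSR}_\alpha(q)=\mathbb E\sum_y\big[(P_y-t)_+(1-h_y)+(t-P_y)_+h_y\big].$$

*(b) Let $(P',Q')$ be an independent copy of $(P,Q)$, and let $H(v)=\mathbb I(v>0)+\frac12\mathbb I(v=0)$. Then*
$$\int_0^1\mathsf{SSR}_\alpha(q)\,d\alpha=\mathbb E\sum_{y,j}(P_y-P_j')_+\,H(Q'_j-Q_y).$$

*Proof.* (a) Let $h^\star_y=h_{p^\star,\alpha}(X,y)$. Equal coverage gives $\mathbb E\sum_yP_y(h_y-h^\star_y)=0$. The left side therefore equals $\mathbb E\sum_y(t-P_y)(h_y-h^\star_y)$, which is the right side.

(b) We have $\int_0^1h_{q,\alpha}(x,y)\,d\alpha=\mathbb E'\sum_jP'_jH(Q_y-Q'_j)$. Group the two orders of each pair. When $P_y\ge P_j'$, together they contribute $P'_j+(P_y-P'_j)H(Q'_j-Q_y)$ to the integrated size. The second term vanishes for $q=p^\star$, and subtracting gives the claim. ∎

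### B.2 The second inequality of Theorem 1

Let $Z=u+\lambda Q$ with $\lambda>0$. If $Z\notin\Delta$, then $\Pi Z$ has a zero coordinate. Hence
$$m_-\min\{1,\|Z-P\|_2\}\le\|\Pi Z-P\|_2\le\sqrt2\,\min\{1,\|Z-P\|_2\}.\tag{2}$$

Let $\xi=\min\{1,\|Z-P\|_2\}$. A pair contributes in Lemma 1(b) only if $P_y>P'_j$ and $Z_y\le Z'_j$. This forces $P_y-P'_j\le2\max\{\xi,\xi'\}$. By Hölder's inequality, $P_j'$ lies in a given interval of length $4\xi$ with probability $\lesssim\xi^{1-1/s}$. Using symmetry, the boundedness of $\omega$, Jensen's inequality and (2),
$$\mathsf{SSR}_\omega(q)\lesssim\mathbb E\,\xi^{2-1/s}\lesssim\mathsf{Reg}_{\mathsf{Brier}}(q^{[\lambda]})^{1-1/(2s)}.$$
Take the infimum over $\lambda$, and note that Brier regret is at most $2$. ∎

### B.3 The threshold map

For $t\in(m_-,m_+)$, define
$$\beta(t):=\mathbb P[p^\star_Y(X)\le t],\qquad\phi(t):=\tau_{q,\beta(t)}-1/K .$$
The function $\beta$ is absolutely continuous, and $\beta'(t)$ is $t$ times the sum of the densities of the $P_y$. By (R1), $\beta'$ is bounded below by a positive constant on each compact subinterval. Thus $\tau_{p^\star,\beta(t)}=t$, and $\phi$ is a nondecreasing map from optimal thresholds to the centered thresholds of $q$. Our goal is to show that $\phi$ is nearly affine.

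**Lemma 2.** *Fix a compact interval $J\subset(m_-,m_+)$. Then $\int_J\mathsf{SSR}_{\beta(t)}(q)\,dt\lesssim\delta^2$. Moreover, there is $e:\mathcal X\to[0,\infty)$ with $\mathbb E\,e^2\lesssim\delta^2$ such that, whenever $P_y,t\in J$,*
$$t>P_y+e\implies Q_y\le\phi(t),\qquad t<P_y-e\implies Q_y\ge\phi(t).\tag{3}$$

*Proof.* The first claim follows by substituting $\alpha=\beta(t)$, since $\omega$ is bounded below on $\beta(J)$. Define
$$e^2:=2\sum_y\int_J\Big[(P_y-t)_+\mathbb I\big(Q_y<\phi(t)\big)+(t-P_y)_+\mathbb I\big(Q_y>\phi(t)\big)\Big]dt .$$
Lemma 1(a) gives $\mathbb E\,e^2\lesssim\delta^2$. If $t>P_y$ and $Q_y>\phi(t)$, then $Q_y>\phi$ throughout $[P_y,t]$, so $e^2\ge(t-P_y)^2$. This proves the first implication. The second is symmetric. ∎

By Markov's inequality, any fixed nonempty open subset of $\mathcal X$ contains a point with $e\lesssim\delta$. We use this repeatedly.

### B.4 A linear estimate

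**Lemma 3.** *Let $U$ be a closed ball of transversal points, and let $\mu_y$ be the law of $P_y$ for $x$ uniform on $U$. For all $g_y\in L^2(\mu_y)$,*
$$\min_{\rho,b_1,\dots,b_K}\sum_y\|g_y(t)-\rho t-b_y\|_{L^2(\mu_y)}\lesssim\Big\|\sum_yg_y(P_y)\Big\|_{L^2(U)} .$$

*Proof.* Give $U$ the uniform probability measure, and let $Tg=\sum_yg_y(P_y)$. Then $T^*T$ is the identity plus the operator whose off-diagonal blocks are $g_j\mapsto\mathbb E[g_j(P_j)\mid P_i]$. We show that these blocks are compact.

By transversality, $(P_i,P_j)$ has a bounded density $f_{ij}$. The density $f_i$ of $P_i$ is locally bounded below on the interior of $P_i(U)$. A point at which $P_i$ is extremal over $U$ lies on $\partial U$, with $\nabla P_i$ normal to $\partial U$. So no point is extremal for both $P_i$ and $P_j$. By compactness, $\max\{f_i(P_i),f_j(P_j)\}\ge c>0$ almost everywhere on $U$. The squared Hilbert–Schmidt norm of the block is therefore
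$$\iint\frac{f_{ij}^2}{f_if_j}\le\frac{\|f_{ij}\|_\infty}{c}\iint f_{ij}\Big(\frac1{f_i}+\frac1{f_j}\Big)\le\frac{2\|f_{ij}\|_\infty}{c}.$$
Thus $T^*T$ is a compact perturbation of the identity, and $\operatorname{dist}(g,\ker T)\lesssim\|Tg\|$.

Now suppose $Tg=0$, and fix $y$. Near an interior point of $U$, choose coordinates $x=\Psi(t,w)$ with $t=P_y$ and $w\in\mathbb R^{d-1}$. Averaging against a smooth bump $\chi$ of unit mass and small support gives, for almost every nearby $t$,
$$g_y(t)=-\sum_{j\ne y}\int g_j\big(P_j(\Psi(t,w))\big)\chi(w)\,dw .$$
In the $j$th integral, transversality lets us replace one coordinate of $w$ by $P_j$. The integral becomes $\int g_j(v)k_j(t,v)\,dv$, with $k_j$ smooth and compactly supported in $v$ inside $P_j(U)$. Hence every $g_y$ has a smooth version on the interior of $P_y(U)$. By (R3), the $g_y$ are affine with a common slope. ∎

### B.5 The threshold map is locally nearly affine

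**Lemma 4.** *For each transversal $x_0$ there are open intervals $I_y\ni p_y^\star(x_0)$, independent of $q$, with the following property. For small $\delta$ there are $\rho\ge0$ and $b_1,\dots,b_K$ such that*
$$\|\phi(t)-\rho t-b_y\|_{L^2(I_y)}\lesssim\delta\rho\qquad\text{for all }y .$$

*Proof.* Let $v_y=\nabla p^\star_y(x_0)$. Let $I_y(r)$ be the closed interval with center $p_y^\star(x_0)$ and radius $r\|v_y\|$. Let $V(r)$ be the largest increment of $\phi$ across one of $I_1(r),\dots,I_K(r)$. Fix a small $r_0$, put $V:=V(r_0)$, and apply Lemma 2 with a $J$ containing every $I_y(2r_0)$.

**Step 1: Compare scales.** We show that, for each fixed $r\in(0,r_0]$ and small $\delta$,
$$V\lesssim V(r).\tag{4}$$
The cosines between distinct $v_y$ are bounded in absolute value by some $\kappa<1$. Choose $a\in(1,2)$ and $\gamma<1$ with $a\kappa<\gamma$. Consider the points $x^\pm=x_0\pm ar\,v_y/\|v_y\|$. If $r_0$ is small enough, Taylor's theorem shows the following for all $r\le r_0$:

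- The values $P_y(x^+)$ and $P_y(x^-)$ lie in the interior of $I_y(2r)$, strictly above and strictly below $I_y(r)$ respectively.
- For $j\ne y$, the values $P_j(x^\pm)$ lie in the interior of $I_j(\gamma r)$.

These conditions hold with a fixed margin near $x^\pm$. For small $\delta$, we may thus move $x^\pm$ slightly so that $e(x^\pm)$ is below the margin. By (3), the increment of $\phi$ across $I_y(r)$ is then at most
$$Q_y(x^+)-Q_y(x^-)=\sum_{j\ne y}\big(Q_j(x^-)-Q_j(x^+)\big)\le(K-1)V(\gamma r).$$
So $V(r)\le(K-1)V(\gamma r)$, and finitely many iterations give (4).

**Step 2: Bound short increments.** We find constants $r_1,h_0>0$ and functions $G_y\ge0$ with $\|G_y\|_2\lesssim\delta$ such that
$$\phi(v+h)-\phi(v-h)\lesssim V\big(h+G_y(v)\big)\qquad\text{for }v\in I_y(r_1),\ 0<h\le h_0 .\tag{5}$$
We take $r_1$ and $h_0$ small enough that $v\pm h\in I_y(r_0)$.

Fix $y$. Near $x_0$, choose coordinates $x=\Psi(t,w)$, where $t=P_y\in I_y(2r_1)$ and $w$ ranges over a small cube. By shrinking $r_1$ and the cube, we ensure two properties for each $j\neq y$. First, $P_j\circ\Psi$ takes values in $I_j(r_0/2)$. Second, one of its partial derivatives in $w$ is bounded away from zero. For fixed $t$ and uniform $w$, the variable $P_j$ then has bounded density. By Fubini's theorem, for all $k$ below a fixed constant,
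$$\mathbb E_w\big[\phi(P_j+k)-\phi(P_j-k)\big]\lesssim kV.\tag{6}$$

Put $\sigma(t):=\big(\mathbb E_w\,e(\Psi(t,w))^2\big)^{1/2}$ and $G_y:=\mathcal M\sigma$. Then $\|G_y\|_2\lesssim\|\sigma\|_2\lesssim\delta$.

Given $v$ and $h$, let $k=h+12G_y(v)$. If $k$ exceeds a small constant, then (5) holds because its left side is at most $V$. Otherwise, the definition of $\mathcal M$ provides
$$t\in[v-3k,v-2k],\qquad t'\in[v+2k,v+3k],\qquad\text{with }\sigma(t),\sigma(t')\le6G_y(v).$$
Write $x=\Psi(t,w)$ and $x'=\Psi(t',w)$. For at least half of all $w$, both $e(x)$ and $e(x')$ are at most $12G_y(v)<k$. For these $w$, (3) gives $Q_y(x)\le\phi(v-h)$ and $Q_y(x')\ge\phi(v+h)$. Since also $|P_j(x)-P_j(x')|\lesssim k$, a second use of (3) gives, for a constant $C_1$,
$$\phi(v+h)-\phi(v-h)\le\sum_{j\ne y}\big(Q_j(x)-Q_j(x')\big)\le\sum_{j\ne y}\big[\phi(P_j(x)+C_1k)-\phi(P_j(x)-C_1k)\big].$$
The right side is nonnegative for every $w$. Averaging and applying (6) proves (5).

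**Step 3: Obtain an approximate relation.** Let $U$ be a closed ball of transversal points centered at $x_0$, with $P_y(U)\subset I_y(r_1)$ for all $y$. Put $\Phi:=\sum_y\phi(P_y)=\sum_y(\phi(P_y)-Q_y)$.

At points of $U$ with $e<h_0$, both $Q_y$ and $\phi(P_y)$ lie in $[\phi(P_y-h),\phi(P_y+h)]$ for every $h\in(e,h_0]$. At these points $|\Phi|\le KV$, and (5) gives
$$|\Phi|\lesssim V\Big(e+\sum_yG_y(P_y)\Big).\tag{7}$$
Such a point exists for small $\delta$, and $\Phi$ varies by at most $KV$ on $U$. So $|\Phi|\le2KV$ throughout $U$, and (7) also holds where $e\ge h_0$. The $P_y$ have bounded densities on $U$, and hence $\|\Phi\|_{L^2(U)}\lesssim\delta V$.

**Step 4: Compare $V$ with the slope.** Choose $r_2$ so that each $I_y(2r_2)$ lies in the interior of $P_y(U)$. Lemma 3 gives $\rho$ and $b_y$ with
$$\|\phi(t)-\rho t-b_y\|_{L^2(I_y(2r_2))}\lesssim\delta V .$$
Let $y$ attain $V(r_2)$. By monotonicity, $V(r_2)$ is at most the difference between the averages of $\phi$ over the two components of $I_y(2r_2)\setminus I_y(r_2)$. Together with (4), this yields
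$$cV\le V(r_2)\le3r_2\|v_y\|\rho+C\delta V$$
for constants $c,C>0$. For small $\delta$ we conclude that $\rho\ge0$ and $V\lesssim\rho$, which proves the lemma. ∎

### B.6 The first inequality of Theorem 1

Since $\mathsf{Reg}^\circ\le2$, we may assume that $\delta$ is small. By (R2) and compactness, there is a compact interval $J_1\subset(m_-,m_+)$ containing at least $K-1$ coordinates of every $p^\star(x)$. Enlarge it so that its interior contains all $K$ coordinates at some transversal point $x_1$. Choose a compact interval $J\subset(m_-,m_+)$ with $J_1$ in its interior, and apply Lemma 2 to $J$.

**Step 1: Join the local approximations.** By (R1), finitely many intervals from Lemma 4 cover $J$. If two of them overlap, their affine approximations satisfy
$$|\rho-\rho'|+|b-b'|\lesssim\delta(\rho+\rho').$$
For small $\delta$, the two slopes are then within a factor of two. Following chains of overlaps, we obtain a single pair $\rho\ge0$ and $b$ with
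$$\|\phi(t)-\rho t-b\|_{L^2(J)}\lesssim\delta\rho .\tag{8}$$

**Step 2: Exclude $\rho=0$.** If $\rho=0$, then $\phi=b$ on the interior of $J$. By (3), $Q_y=b$ whenever $P_y\in J_1$ and $e$ is below a fixed constant. For $t$ in the middle third of $J_1$, all these pairs $(x,y)$ are tied at level $\beta(t)$, and so they share an inclusion probability $h$. For small $\delta$, those with $P_y$ in the lowest sixth of $J_1$ have mass $\gtrsim1$, as do those in the highest sixth. Lemma 1(a) gives $\mathsf{SSR}_{\beta(t)}(q)\gtrsim h+(1-h)=1$. This contradicts Lemma 2.

**Step 3: Return to the predictor.** Let $\eta(t):=|(\phi(t)-b)/\rho-t|$ on $J$, and let $G:=\mathcal M\eta$. By (8), $\|G\|_2\lesssim\delta$. Suppose that $P_y\in J_1$ and that $k:=e+\delta$ is below a small constant. Averaging (3) over $t\in(P_y+k,P_y+2k)$ and over $t\in(P_y-2k,P_y-k)$ gives
$$\big|(Q_y-b)/\rho-P_y\big|\le2(e+\delta)+4G(P_y).\tag{9}$$

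Near $x_1$, all coordinates lie in $J_1$ and have bounded densities. So there is a point at which the right side of (9) is $\lesssim\delta$ for every $y$. Summing over $y$ at this point shows that $|b/\rho+1/K|\lesssim\delta$.

Put $Z:=u+Q/\rho$. Where $e$ is below a small constant, (9) now bounds $|Z_y-P_y|$ for at least $K-1$ labels. The remaining label is controlled because $\sum_y(Z_y-P_y)=0$. Hence
$$\min\{1,\|Z-P\|_2\}\lesssim e+\delta+\sum_y\min\{1,G(P_y)\},$$
and this inequality is trivial where $e$ exceeds the constant. By Hölder's inequality,
$$\mathbb E\min\{1,G(P_y)\}^2\lesssim\Big(\int G^2\Big)^{1-1/s}\lesssim\delta^{2(1-1/s)} .$$
Now (2) gives $\mathsf{Reg}_{\mathsf{Brier}}(q^{[1/\rho]})\lesssim\mathsf{SSR}_\omega(q)^{1-1/s}$. ∎

### B.7 Proof of Theorem 2

The $N$-jet of a map at a point is the list of its derivatives of orders $0,\dots,N$. Polynomials of degree at most $L$ realize every $L$-jet at one point. Since $L\ge3$, they also realize every pair of $1$-jets at two distinct points. Softmax is a diffeomorphism from $\mathbb R^K/\mathbb R\mathbf 1$ to the open simplex. Hence the corresponding jets of $p^\star$ are submersions as functions of $\theta$. Because $K\ge3$, the derivatives of any two coordinates are unconstrained.

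We use the standard dimension count. Suppose that a point ranges over an $n$-dimensional manifold, and that a condition on its jet is a finite union of submanifolds of codimension greater than $n$. The pairs consisting of $\theta$ and a point satisfying the condition then have smaller dimension than the space of $\theta$. So, for almost every $\theta$, no point satisfies the condition.

**(R1).** Fix $y$ and two disjoint open segments in the open ball with rational endpoints. Consider a point on each segment, and the condition that both are non-transversal and have the same value of $P_y$. This has codimension at least $2(d-1)+1>2$. For almost every $\theta$, it therefore fails for all $y$ and all such pairs of segments.

By overlap, each $t\in(m_-,m_+)$ is interior to the range of some $P_y$. Since $d\ge2$, there are two disjoint rational segments joining $\{P_y<t\}$ to $\{P_y>t\}$. Each contains a point with $P_y=t$, and one of these two points is transversal.

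**(R2).** Suppose that two coordinates are extremal at $x$. If $x$ is interior, both gradients vanish, which has codimension $2d>d$. If $x$ is on the sphere, both tangential gradients vanish, which has codimension $2(d-1)>d-1$.

**(R3).** Let $N=2K-2$ and $n_N=(N+1)(N+2)/2$. The $N$-jets at $0$ of maps $P$ from $\mathbb R^2$ to the open simplex form a manifold of dimension $(K-1)n_N$. Call a jet *exceptional* if it belongs to a map satisfying a smooth relation $\sum_yg_y(P_y)=\text{const}$ near $0$, with $g_i'(P_i(0))\ne g_j'(P_j(0))$ for some $i,j$.

Differentiate this relation together with $\sum_yP_y=1$. Each derivative of $(P_i,P_j)$ solves a $2\times2$ linear system with determinant $g_j'-g_i'\neq0$. By induction on the order, the whole jet is a rational function of the following data:

- the jets of the other $K-2$ coordinates;
- the value $P_i(0)$;
- the $KN$ numbers $g_y^{(k)}(P_y(0))$ with $1\le k\le N$.

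There are $(K-2)n_N+1+KN$ parameters. This is less than $(K-1)n_N$, because $n_N-1=KN+N/2$. So the exceptional jets form a null set.

For almost every $\theta$ and every rational $x$, the restriction of $p^\star$ to the plane through $x$ in the first two coordinate directions thus has a non-exceptional jet. Given a relation as in (R3), the functions $g_y'(P_y)$ then agree at all rational points of the ball, and hence everywhere in it. The gradient of their common value is a multiple of both $\nabla P_1$ and $\nabla P_2$, so it vanishes.

**Densities.** Being a degenerate critical point of $P_y$ has codimension $d+1$. For almost every $\theta$, all critical points are therefore nondegenerate. Near other points, $P_y$ has bounded density. Near a critical point, the Morse lemma makes $P_y$ a constant plus a signed sum of $d$ squares. If two of the squares have the same sign, as they must for $d\ge3$, then their sum has bounded density given the other coordinates. In the remaining case $d=2$ and the density has a logarithmic singularity, which lies in every $L^s$ with $s<\infty$. ∎

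### B.8 Proof of Theorem 3

Suppose that $\mathsf{SSR}_\omega(q_n)\to0$. We find a subsequence and $\lambda_n>0$ with $u+\lambda_nQ^n\to P$ almost surely. Applying this to arbitrary subsequences gives $\mathsf{Reg}^\circ(q_n)\to0$ by bounded convergence. Applying it to a constant sequence gives the "only if" claim. The "if" claim holds because rescaling preserves order.

**Step 1: Extract a limiting threshold map.** Along a subsequence, $\mathsf{SSR}_\alpha(q_n)\to0$ for almost every $\alpha$. Since $p^\star_Y(X)$ has full support in $[0,1]$, the optimal thresholds of these levels contain a countable dense set $\mathcal T\subset(0,1)$. Choose one such level $\alpha(t)$ for each $t\in\mathcal T$, and put $\phi_n(t)=\tau_{q_n,\alpha(t)}-1/K$.

By Lemma 1(a), we can pass to a further subsequence along which almost every $x$ has positive $P$ and satisfies
$$h_{q_n,\alpha(t)}(x,y)\to\mathbb I(P_y>t)\qquad\text{for all }y\text{ and }t\in\mathcal T\setminus\{P_y\}.$$
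Call such $x$ *typical*. At a typical point, eventually $Q^n_y\ge\phi_n(t)$ if $P_y>t$, and eventually $Q_y^n\le\phi_n(t)$ if $P_y<t$.

Fix $t_1\in\mathcal T\cap(2/3,1)$ and let $V_n=\phi_n(t_1)$. Given $t\in\mathcal T$, choose a typical point with $P_1,P_2\in(1/3,2/3)$ and $P_3<t$. Labels $1$ and $3$ eventually have different inclusion probabilities at some level, so $Q^n\ne0$ there. Thus, eventually,
$$V_n\ge\max_yQ_y^n>0,\qquad\phi_n(t)\ge Q_3^n\ge-(K-1)V_n .$$
Next choose a typical point with $P_1>t$. All its coordinates are positive, so the lower bound just proved applies to each $Q_y^n$. Eventually $\phi_n(t)\le Q^n_1\le(K-1)^2V_n$.

Along a diagonal subsequence, $\phi_n/V_n$ therefore converges on $\mathcal T$ to a bounded nondecreasing $\phi$ with $\phi(t_1)=1$. Extend $\phi$ monotonically to $(0,1)$. At typical points, every limit point of $Q_y^n/V_n$ lies in $[\phi(P_y-),\phi(P_y+)]$. Hence
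$$\sum_y\phi(P_y-)\le0\le\sum_y\phi(P_y+).\tag{10}$$

**Step 2: Derive a functional equation.** Put $\psi=\phi-\phi(0+)$ and $\psi(0)=0$. Letting $(P_1,P_2)\to(t,1-t)$ in (10) gives $\psi(t)+\psi(1-t)=-K\phi(0+)$ whenever $t$ and $1-t$ are continuity points. Write $a=P_1$ and $\eta=1-P_1-P_2$. Using the one-sided limits of this identity to eliminate $P_2$ from (10), we obtain
$$\psi((a+\eta)-)-\psi(a+)\le\sum_{j\ge3}\psi(P_j+)\le K\psi(\eta+).$$
Every $t\in(0,1)$ is interior to arbitrarily short intervals $(a,a+\eta)$ of this kind. So $\psi$ is continuous, and (10) is an equality.

By density and compactness, for all $a>0$ and $0<\eta<\min\{\eta_0,1-a\}$ there are $p_3,\dots,p_K\ge0$ with
$$\psi(a+\eta)-\psi(a)=\sum_{j\ge3}\psi(p_j),\qquad\sum_{j\ge3}p_j=\eta .\tag{11}$$
The split may depend arbitrarily on $a$ and $\eta$, but some $p_j$ is always at least $\eta/K$.

**Step 3: Solve the equation.** Taking $a$ in (11) to be a point of differentiability shows that $\psi(\eta/K)=O(\eta)$. Substituting this back into (11) shows that $\psi$ is Lipschitz. Let $l_-$ and $l_+$ be the essential infimum and supremum of $\psi'$.

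The right side of (11) equals $\psi(\eta/K)$ plus integrals of $\psi'$ over intervals of total length $(1-1/K)\eta$. Subtract (11) at two points of differentiability $a$ and $a'$, divide by $\eta$, and let $\eta\to0$. This gives
$$\psi'(a)-\psi'(a')\le(1-1/K)(l_+-l_-).$$
Hence $l_+=l_-$, and $\phi$ is affine. By (10) and $\phi(t_1)=1$, we have $\phi(t)=c(t-1/K)$ with $c>0$. We may therefore take $\lambda_n=1/(cV_n)$. ∎

## C Failure with two classes, one feature, or separated ranges

**Proposition 1.** *Let $D$ be smooth with nonconstant $p^\star$. In each of the following cases, some predictor has $\mathsf{SSR}_\omega(q)=0$ and $\mathsf{Reg}^\circ(q)>0$.*

1. *$K=2$.*
2. *$d=1$, the derivative of $p^\star_1$ is positive, the derivative of $p^\star_2$ is negative, $p^\star_1(1)$ exceeds all values of the other coordinates, and $p_2^\star(1)$ is below all values of the other coordinates.*
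3. *The labels split into two nonempty groups, and all probabilities in the first group exceed all probabilities in the second.*

Case 2 contains a $C^1$-open set of problems with overlapping ranges, for every $K\ge3$. For example, take a neighborhood of $p_1^\star=1/K+c(x+\frac12)$ and $p_2^\star=1/K-c(x+\frac12)$, with $c>0$ small and the other coordinates equal to $1/K$.

*Proof.* By Lemma 1(b), a predictor has zero regret if it preserves all strict inequalities among the numbers $p^\star_y(x)$. By (2), $\mathsf{Reg}^\circ(q)=0$ forces $p^\star-u$ to be a constant multiple of $q-u$ almost surely. Each of the following predictors has the first property and lacks the second.

In case 1, take $q_y\propto(p_y^\star)^2$.

In case 2, take $q_1=p^\star_1+\chi$ and $q_2=p_2^\star-\chi$, and leave the other coordinates unchanged. Here $\chi$ is any nonzero, sufficiently $C^1$-small bump supported in an open interval near $x=1$. On that interval, no other label attains the values of $p_1^\star$ or $p_2^\star$.

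In case 3, add a small positive constant to the first group, and subtract a compensating constant from the second. ∎
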